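# Notes on a Short Proof of the Limit Theorems for Control Variates with Reversible MCMC Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Dellaportas and Kontoyiannis (2009): for a reversible chain satisfying a drift condition, their estimators of the optimal control variate coefficients are consistent, and the resulting averages are asymptotically Normal with minimal variance. The original generality is kept, with an arbitrary state space, any initial state, and a small set of any order. All the Markov chain theory required is read off from one explicit positive kernel. The only limit theorems quoted are Birkhoff's ergodic theorem and the central limit theorem for stationary martingale differences.

## 1 Introduction

In Markov chain Monte Carlo (MCMC), the mean $\pi(F)$ of a function $F$ is estimated by averaging $F$ along a chain whose transition kernel $P$ preserves $\pi$. The variance of this average can often be lowered by subtracting *control variates*, that is, functions known to have mean zero. Henderson (1997) proposed those of the form $G-PG$. Their best linear combination depends on the solution of the Poisson equation for $F$, which is rarely available.

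Dellaportas and Kontoyiannis (2009), hereafter DK, discovered that for reversible chains this solution drops out of the formula for the optimal coefficients; see also Dellaportas and Kontoyiannis (2012). Their main result, Theorem 2 and Corollary 1 of DK, says that the coefficients can then be estimated from the sample itself with no asymptotic loss.

The algebra behind this result is brief, but its justification in DK draws on much of Meyn and Tweedie (2009). It uses the drift criterion for Harris recurrence, the $f$-norm ergodic theorem, the bound on solutions of the Poisson equation, and the law of large numbers (LLN) and central limit theorem (CLT) for Harris chains. These in turn rest on splitting and regeneration. The hypotheses are then verified again for the chain of pairs $(X_n,X_{n+1})$.

Among these ingredients, the Poisson equation has several other treatments. Glynn and Meyn (1996) pass to a geometrically sampled chain. Hervé and Ledoux (2023, 2025) avoid splitting by summing the powers of a residual kernel, under a one-step minorization. They reach small sets of order $m>1$ by placing the hypotheses on $P^m$; see Remark 2.4 of Glynn, Lin and Liu (2025). The latter authors handle every $m$ directly, using a split chain, a renewal equation, the convergence theorem for Harris chains, and a separate argument for periodic chains. Inserting any of these results into the proof of DK still leaves the LLN and CLT for Harris chains to be imported.

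Our route is to invert a rank-one perturbation of $I-P$ by a single series of positive kernels. Used as a right inverse, this series solves the Poisson equation. Used as a left inverse, it gives ergodicity and carries both limit theorems from the stationary chain to every initial state. The resulting proof uses no splitting, stopping times, renewal theory, Harris theory or chain of pairs, and it does not need the distribution of $X_n$ to converge.

The individual devices have precedents; what is offered here is their combination into a short, complete proof. Positive potential operators for recurrent chains are due to Neveu (1972). The residual-kernel series is that of Nummelin (1984), and it is applied to the resolvent in, for example, Meyn (2007, Appendix A). The martingale decomposition goes back to Gordin and Lifšic (1978) and Maigret (1978). Changing the initial state through harmonic functions is done in Meyn and Tweedie (2009, Section 17.1). Brown, Rosenthal and Zhou (2026) apply Neveu's operator to characteristic functions, much as we do below, in proving a converse to the CLT. The use of reversibility is the idea of DK.

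Section 2 fixes the assumptions and the estimators. Section 3 constructs the kernel and derives the LLN and CLT from it. The theorems are stated in Section 4, commented on in Section 5, and proved in the appendix.

## 2 Control Variates for Markov Chains

### 2.1 The setting

Let $\{X_n\}$ be a Markov chain with kernel $P$ on a measurable space $(\mathsf X,\mathcal B)$. All sets and functions are measurable, and the subscripts in $E_x,\Pr_x,E_\pi,\Pr_\pi$ indicate the initial state or law. For a function $w\ge1$, let $L_\infty^w$ be the space of functions $f$ with $\sup|f|/w<\infty$.

We assume throughout the conditions (A) of DK:

- **(A1)** There are functions $V:\mathsf X\to[0,\infty)$ and $W:\mathsf X\to[1,\infty)$, a set $C$ and a constant $b>0$ with
$$PV+W\le V+b\,\mathbb I_C. \tag{V3}$$
- **(A2)** The set $C$ is small: $P^m(x,\cdot)\ge\delta\,\mathbb I_C(x)\,\nu(\cdot)$ for some $m\geq1$, $\delta>0$ and probability measure $\nu$.
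- **(A3)** There is an invariant probability measure $\pi$, and $\pi(V^2)<\infty$.
- **(A4)** The chain is $\psi$-irreducible and aperiodic: for some nonzero $\sigma$-finite measure $\psi$, whenever $\psi(A)>0$ and $x\in\mathsf X$, we have $P^n(x,A)>0$ for all large $n$.

Write $\mathcal L=L_\infty^{V+1}$. By (V3), $W\le V+b$ and $P^nV\le V+nb$. Hence
$$L_\infty^W\subset\mathcal L\subset L_2(\pi),\qquad P\mathcal L\subset\mathcal L.$$
Integrating (V3) against $\pi$ gives $\pi(C)\ge1/b$. Integrating (A2) gives $\pi\ge\delta\pi(C)\nu$, so the functions in $\mathcal L$ are also $\nu$-integrable. Finally, for $g,h\in\mathcal L$, conditioning on $X_0$ gives
$$E_\pi\big[(g(X_1)-Pg(X_0))(h(X_1)-Ph(X_0))\big]=\pi\big(gh-(Pg)(Ph)\big). \tag{1}$$

### 2.2 Control variates and adaptive estimators

Fix $F,G_1,\dots,G_k\in L_\infty^W$, and let $G=(G_1,\dots,G_k)^t$. For $\theta\in\mathbb R^k$ and any function $f$, put
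$$U=G-PG,\qquad F_\theta=F-\langle\theta,U\rangle,\qquad \mu_n(f)=\frac1n\sum_{i=0}^{n-1}f(X_i).$$
The matrix $\Gamma=\pi\big(GG^t-(PG)(PG)^t\big)$ is positive semidefinite by (1). The two sides of (1) suggest two estimates of it:
$$\Gamma_n=\mu_n\big(GG^t-(PG)(PG)^t\big),$$
$$\mathrm K_n=\frac1n\sum_{i=1}^{n-1}\big(G(X_i)-PG(X_{i-1})\big)\big(G(X_i)-PG(X_{i-1})\big)^t.$$
(DK include a term $i=0$ in $\mathrm K_n$, which affects no limit.) With
$$\beta_n=\mu_n\big(F(G+PG)\big)-\mu_n(F)\,\mu_n(G+PG),$$
the coefficient estimators of DK are
$$\hat\theta_{n,\Gamma}=\Gamma_n^{-1}\beta_n,\qquad \hat\theta_{n,\mathrm K}=\mathrm K_n^{-1}\beta_n,$$
each set to zero if its matrix is singular. The adaptive estimators $\mu_{n,\Gamma}(F)$ and $\mu_{n,\mathrm K}(F)$ of $\pi(F)$ are obtained by substituting these vectors for $\theta$ in $\mu_n(F_\theta)$.

## 3 Inverting the Generator

### 3.1 A positive kernel

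Let $\varepsilon=2^{-m}\delta$ and $c=b/\varepsilon$, and define
$$R=\sum_{n\ge0}2^{-n-1}P^n,\qquad s=\varepsilon R\,\mathbb I_C,\qquad Q(x,\cdot)=R(x,\cdot)-s(x)\nu(\cdot),\qquad Z=\sum_{j\ge0}Q^jR.$$
Discarding the first $m$ terms of $R$ and using (A2) gives
$$R(x,\cdot)\ge2^{-m}RP^m(x,\cdot)\ge s(x)\nu(\cdot).$$
So $Q$ and $Z$ are nonnegative kernels. Also, $R$ is a Markov kernel with $RV\le V+b$, so it preserves $\mathcal L$, and on $\mathcal L$,
$$PR=RP=2R-I. \tag{2}$$
The reason for this choice of $s$ is that the same function appears when $R$ is applied to (V3).

**Lemma 1.** *The following hold at every point of $\mathsf X$.*

*(a) $ZW\le V+c$. In particular, each $Z(x,\cdot)$ is a finite measure.*

*(b) $(I-P)Zf=f-\dfrac{\pi(f)}{\pi(C)}\,\mathbb I_C$ for every $f\in L_\infty^W$.*

*(c) $Z(I-P)u=u-\nu(u)$ for every bounded $u$.*

*Proof.* (a) Applying $R$ to (V3) and using (2) gives $RV+RW\le V+cs$. Since $QV\le RV$ and $Q1=1-s$,
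$$RW+Q(V+c)\le V+c.$$
Iterating this inequality gives $\sum_{j<N}Q^jRW\le V+c$ for every $N$.

(b) By (a), the series for $h=Zf$ converges absolutely and $h\in\mathcal L$. Separating its first term,
$$h=Rf+Qh=R\big(f+h-\varepsilon\nu(h)\mathbb I_C\big).$$
Apply $2I-P$ and use (2) to get $h-Ph=f-\varepsilon\nu(h)\mathbb I_C$. Integrating against $\pi$ shows that $\varepsilon\nu(h)=\pi(f)/\pi(C)$.

(c) Let $v=u-\nu(u)$. Then $Qv=Rv$, so (2) gives $R(I-P)u=(I-R)v=(I-Q)v$. Therefore
$$\sum_{j<N}Q^jR(I-P)u=v-Q^Nv.$$
Here $Q^Nv\to0$, because $v$ is bounded and $\sum_jQ^j1=Z1<\infty$. $\square$

**Lemma 2.** *If $u_n$ are uniformly bounded complex functions and $u_n-Pu_n\to0$ pointwise, then $u_n(x)-\pi(u_n)\to0$ for every $x$. In particular, every bounded solution of $Pu=u$ is constant.*

*Proof.* By Lemma 1 and bounded convergence, $u_n-\nu(u_n)=Z(u_n-Pu_n)\to0$ pointwise. By bounded convergence again, $\pi(u_n)-\nu(u_n)\to0$. Subtract the two limits. $\square$

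### 3.2 Limit theorems from any initial state

We quote two classical facts about a stationary ergodic sequence $Y_1,Y_2,\dots$ of real random variables. Here and below, $N(0,0)$ is the point mass at zero.

- If $E|Y_1|<\infty$, then $n^{-1}\sum_{i\le n}Y_i\to EY_1$ a.s. (Birkhoff, 1931).
- If $EY_1^2<\infty$ and $E[Y_i\mid Y_1,\dots,Y_{i-1}]=0$ for all $i$, then $n^{-1/2}\sum_{i\le n}Y_i\xrightarrow{\mathcal D}N(0,EY_1^2)$ (Billingsley, 1961; Ibragimov, 1963).

**Proposition 1.** *The stationary chain is ergodic, and the following hold under $\Pr_x$ for every $x\in\mathsf X$.*

*(a) If $H:\mathsf X^2\to\mathbb R$ and $E_\pi|H(X_0,X_1)|<\infty$, then*
$$\frac1n\sum_{i=0}^{n-1}H(X_i,X_{i+1})\to E_\pi H(X_0,X_1)\quad\text{a.s.}$$

*(b) If $h\in\mathcal L$, then $\sqrt n\,\mu_n(h-Ph)\xrightarrow{\mathcal D}N\big(0,\pi(h^2-(Ph)^2)\big)$.*

*Proof.* Let $A$ be a shift-invariant set of paths. The function $u(x)=\Pr_x(A)$ satisfies $Pu=u$, so by Lemma 2 it is identically $\Pr_\pi(A)$. Then
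$$\Pr\nolimits_\pi(A\mid X_0,\dots,X_n)=u(X_n)=\Pr\nolimits_\pi(A)\quad\text{for all }n.$$
Thus $A$ is independent of itself under $\Pr_\pi$, which proves ergodicity.

(a) The set of paths on which this convergence holds is shift-invariant. By Birkhoff's theorem it has probability one under $\Pr_\pi$, and hence under every $\Pr_x$.

(b) Put $f=h-Ph$ and $Y_i=h(X_i)-Ph(X_{i-1})$, so that
$$S_n:=\sum_{i=0}^{n-1}f(X_i)=\sum_{i=1}^nY_i+h(X_0)-h(X_n).$$
Under $\Pr_\pi$, the $Y_i$ are stationary ergodic martingale differences, with variance $\sigma^2=\pi(h^2-(Ph)^2)$ by (1). The law of $h(X_n)$ does not depend on $n$, so $S_n/\sqrt n\xrightarrow{\mathcal D}N(0,\sigma^2)$ under $\Pr_\pi$.

Now fix $\xi\in\mathbb R$ and let $u_n(x)=E_x\exp(\mathrm i\xi S_n/\sqrt n)$. By the Markov property,
$$|u_n(x)-Pu_n(x)|\le E_x\Big|1-\exp\Big(\mathrm i\xi\,\frac{f(X_n)-f(X_0)}{\sqrt n}\Big)\Big|.$$
Part (a) applied to $f^2$ shows that $f(X_n)^2/n\to0$ a.s. under $\Pr_x$, so the right side tends to zero. By Lemma 2, $u_n(x)$ has the same limit as $\pi(u_n)$, namely $e^{-\xi^2\sigma^2/2}$. Lévy's continuity theorem finishes the proof. $\square$

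## 4 Theory

The results are numbered as in DK, and they hold for every initial state $X_0=x$. The first is preparatory and does not involve reversibility. Its part (i) is used nowhere else; we prove it so that every assertion of the original is covered.

**Theorem 1.** *Assume (A), let $F,G_1,\dots,G_k\in L_\infty^W$, and let $\theta_n$ be random vectors converging a.s. to a constant $\theta\in\mathbb R^k$.*

**(i)** [Ergodicity] *The chain is positive Harris recurrent, $\pi$ is its only invariant probability measure, and there is a constant $B<\infty$ such that*
$$\sum_{n\ge0}|P^nf(x)-\pi(f)|\le B(V(x)+1)\quad\text{for all }x\text{ and all }|f|\le W. \tag{3}$$
*In particular, $P^n(x,A)\to\pi(A)$ for all $x$ and $A$.*

**(ii)** [LLN] *Almost surely, $\mu_n(F)\to\pi(F)$ and $\mu_n(F_{\theta_n})\to\pi(F)$.*

**(iii)** [Poisson equation] *Some $\hat F\in L_\infty^{V+1}$ satisfies $\hat F-P\hat F=F-\pi(F)$ everywhere. The difference of two such solutions is $\pi$-a.e. constant.*

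**(iv)** [CLT for $\mu_n(F)$] *With $\sigma_F^2=\pi(\hat F^2-(P\hat F)^2)$,*
$$\sqrt n\,[\mu_n(F)-\pi(F)]\xrightarrow{\mathcal D}N(0,\sigma_F^2).$$

**(v)** [CLT for $\mu_n(F_{\theta_n})$] *With $\hat F_\theta=\hat F-\langle\theta,G\rangle$ and $\sigma_\theta^2=\pi(\hat F_\theta^2-(P\hat F_\theta)^2)$,*
$$\sqrt n\,[\mu_n(F_{\theta_n})-\pi(F)]\xrightarrow{\mathcal D}N(0,\sigma_\theta^2).$$

When $\Gamma$ is nonsingular, define
$$\beta=\pi\big(\hat FG-(P\hat F)(PG)\big),\qquad\theta^*=\Gamma^{-1}\beta.$$
By (iii), neither these vectors nor the variances above depend on the choice of $\hat F$. The next two statements form the main result.

**Theorem 2.** *Assume (A), and let $F,G_1,\dots,G_k\in L_\infty^W$. If the chain is reversible and $\Gamma$ is nonsingular, then $\hat\theta_{n,\Gamma}\to\theta^*$ and $\hat\theta_{n,\mathrm K}\to\theta^*$ a.s.*

**Corollary 1.** *Under the hypotheses of Theorem 2, let $\tilde\mu_n$ be either $\mu_{n,\Gamma}(F)$ or $\mu_{n,\mathrm K}(F)$.*

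**(i)** [LLN] *$\tilde\mu_n\to\pi(F)$ a.s.*

**(ii)** [CLT] *$\sqrt n\,[\tilde\mu_n-\pi(F)]\xrightarrow{\mathcal D}N(0,\sigma_{\theta^*}^2)$, and $\sigma_{\theta^*}^2=\min_{\theta\in\mathbb R^k}\sigma_\theta^2$.*

## 5 Extensions

The argument needs fewer hypotheses than the original. No variance is required to be nonzero. Condition (A4) enters only in Theorem 1(i), so it can be dropped from the main result. The existence of $\pi$ need not be assumed either, since Lemma 1(a) and (c) were proved without it. Indeed, (V3) forces $C\neq\emptyset$, and $\delta\nu(V)\le V(x)+mb$ for $x\in C$. So $\nu Z$ is a finite nonzero measure by (a), and it is invariant by (c). We have not optimized the constant $c$; sharper bounds on $\hat F$ are in Glynn, Lin and Liu (2025).

One example clarifies two details of the original. On $\{0,1,2,\dots\}$, let $0$ be absorbing, and let each $x\ge1$ move to $x+1$ or to $0$ with equal probability. Take $V(0)=0$ and $V(x)=2^x+2x+2$ for $x\geq1$. Take $W(x)=x$ for even $x\ge2$, and $W(x)=1$ otherwise. Then $PV(x)=V(x)-x$, so (A) holds with $C=\{0\}$, $b=1$, and $\pi=\psi=\nu$ the point mass at $0$.

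Here the nonconstant function $u(x)=2^x\mathbb I_{\{x\ge1\}}$ lies in $\mathcal L$ and satisfies $Pu=u$. Uniqueness in Theorem 1(iii) must therefore be understood $\pi$-a.e., as we have stated it. Also, $PW(x)=(x+2)/2$ for odd $x$, so $G\in L_\infty^W$ does not imply $U\in L_\infty^W$. The proof of Theorem 1(v) in DK uses that implication. Proposition 1(b) avoids it by applying directly to $G$.

## Appendix: Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1(ii)–(v).** Proposition 1(a) gives $\mu_n(F)\to\pi(F)$ and $\mu_n(U)\to\pi(U)=0$ a.s., which proves (ii).

For (iii), take $\hat F=Z(F-\pi(F))$ and apply Lemma 1(a) and (b). The difference $u$ of two solutions has $Pu=u$, so (1) gives $E_\pi[(u(X_1)-u(X_0))^2]=0$. Hence $u(X_0)=\mu_n(u)\to\pi(u)$ a.s. under $\Pr_\pi$.

For (v), since $\hat F_\theta-P\hat F_\theta=F_\theta-\pi(F)$,
$$\sqrt n\,[\mu_n(F_{\theta_n})-\pi(F)]=\sqrt n\,\mu_n(\hat F_\theta-P\hat F_\theta)-\big\langle\theta_n-\theta,\sqrt n\,\mu_n(G-PG)\big\rangle.$$
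By Proposition 1(b), the first term on the right converges in distribution to $N(0,\sigma_\theta^2)$, and $\sqrt n\,\mu_n(G-PG)$ is tight. The second term therefore tends to zero in probability. Part (iv) is the case $\theta_n=0$. $\square$

**Proof of Theorem 2.** Reversibility gives $\pi(\hat F\,PG)=\pi((P\hat F)\,G)$, so
$$\beta=\pi\big((\hat F-P\hat F)(G+PG)\big)=\pi\big((F-\pi(F))(G+PG)\big).$$
The functions $F$, $G_j$ and $PG_j$ lie in $L_2(\pi)$, so Proposition 1(a) applies to every average in Section 2.2. It gives, almost surely, $\beta_n\to\beta$, $\Gamma_n\to\Gamma$ and, by (1), $\mathrm K_n\to\Gamma$. Matrix inversion is continuous at $\Gamma$, and the result follows. $\square$

**Proof of Corollary 1.** By Theorem 2, parts (ii) and (v) of Theorem 1 apply to both estimators with $\theta=\theta^*$. Since $\Gamma\theta^*=\beta$ and $\Gamma$ is positive semidefinite,
$$\sigma_\theta^2=\sigma_F^2-2\langle\theta,\beta\rangle+\langle\theta,\Gamma\theta\rangle=\sigma_{\theta^*}^2+\langle\theta-\theta^*,\Gamma(\theta-\theta^*)\rangle\ge\sigma_{\theta^*}^2.\qquad\square$$

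The main result is now proved. It remains to prove the background statement (i), which DK quote from Meyn and Tweedie (2009). We combine Lemma 1 with a direct drift and minorization estimate, in the spirit of Hairer and Mattingly (2011) and Cañizo and Mischler (2023).

**Proof of Theorem 1(i).** By Proposition 1(a), $\mu_n(\mathbb I_A)\to\pi(A)$ a.s. from every state. Taking expectations under any invariant probability measure shows that it equals $\pi$. If $\psi(A)>0$, then $\pi(A)=\pi(R\,\mathbb I_A)>0$ by (A4), so $A$ is a.s. visited infinitely often from every state. This is Harris recurrence. We prove (3) in three steps.

*Step 1: a large small set.* Let $A_j=\{y:P^j(y,C)>0\}$ for $j\geq0$. These sets cover $\mathsf X$, since at a point outside all of them (V3) would give $0\le P^nV(y)\le V(y)-n$ for every $n$. So $\psi(A_j)>0$ for some $j$. By (A4), every state then belongs to $A_n$ for all large $n$, and hence $\pi(A_n)\to1$.

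We can therefore choose $r$ and $\gamma>0$ so that $D=\{y:P^r(y,C)\ge\gamma\}$ has $\pi(D^c)\le\pi(C)/4$. With $\ell=r+m$ and $\eta=\gamma\delta$, condition (A2) gives $P^\ell(y,\cdot)\ge\eta\nu$ for all $y\in D$.

*Step 2: drift.* Fix $x$ and $N$. Let $\rho_n=P^n(x,\cdot)-\pi$, with Jordan decomposition $\rho_n^+-\rho_n^-$ and $|\rho_n|=\rho_n^++\rho_n^-$. Put
$$t_n=|\rho_n|(\mathsf X)\le2,\qquad T=\sum_{n<N}t_n.$$
Suppose that nonnegative $f,h\in\mathcal L$ and a constant $a$ satisfy $Ph+f\le h+a$. Since $|\rho_{n+1}|\le|\rho_n|P$, we have $|\rho_{n+1}|(h)+|\rho_n|(f)\le|\rho_n|(h)+at_n$, with all terms finite. Summing,
$$\sum_{n<N}|\rho_n|(f)\le h(x)+\pi(h)+aT. \tag{4}$$
By Lemma 1 we may take $f=\mathbb I_{D^c}$, $h=Zf\le V+c$ and $a=1/4$, so
$$\sum_{n<N}|\rho_n|(D^c)\le V(x)+\pi(V)+2c+T/4. \tag{5}$$

*Step 3: cancellation.* Each of $\rho_n^\pm$ has total mass $t_n/2$, and so gives $D$ mass at least $d_n=t_n/2-|\rho_n|(D^c)$. The two measures $\rho_n^\pm P^\ell-\eta d_n\nu$ are thus nonnegative, whatever the sign of $d_n$, and their difference is $\rho_{n+\ell}$. Hence $t_{n+\ell}\le t_n-2\eta d_n$. Summing over $n<N$ gives $\sum_{n<N}d_n\le\ell/\eta$. Together with (5), this yields
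$$T\le4\big(\ell/\eta+V(x)+\pi(V)+2c\big).$$
Finally, apply (4) with $f=W$, $h=V$ and $a=b$. This gives $\sum_{n<N}|\rho_n|(W)\le B(V(x)+1)$ with $B$ independent of $x$ and $N$, which implies (3). $\square$
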